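# Error Outbreaks in Networked Self-Consuming Autoregressive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are increasingly retrained on one another's output. Existing theory suggests that this is harmless when each model can fit the real data and keeps seeing enough of it. This paper asks whether it also matters how the models *factorize* that data. We study autoregressive models that share one real distribution, differ in generation order and attention mask, and exchange samples over an arbitrary weighted digraph. For convex classes of next-token predictors, we determine the worst-case long-run error exactly. It is governed by a multitype branching process built from the graph and the masks, and small fitting errors are guaranteed to stay small if and only if this process dies out. On a strongly connected graph, this holds at every synthetic-data ratio exactly when the masks admit a common generation order. For a left-to-right and a right-to-left model of length-$n$ sequences, the critical synthetic fraction is exactly $1/n$. Above it, an arbitrarily small perturbation of two perfect models can grow into a permanent error. We also find the exact thresholds under weight sharing and for ordinary tree-structured models.

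## 1 Introduction

Model-generated content now enters the corpora on which later models are trained. Such *self-consuming loops* can degrade a model [1], and the standard remedy is real data. For a single model, real data gives local stability [2], and in several settings any positive share of it gives convergence to the truth [3, 4].

Deployed models also consume each other's output. Wei, Zhang and Zhang [5] describe this by a weighted digraph whose nodes may have different architectures. They show that if all models learn the same distribution from the same real data, then this state is a fixed point for every graph and mixing weight. Their stability criterion is local and sufficient, and it involves the distance between the data and the unknown fixed point. It does not say whether models that are accurate on their own remain accurate together.

There is a reason for doubt. Two autoregressive models can represent the same distribution and still disagree about what counts as *one* mistake. Suppose the first model samples a wrong token and then continues consistently with it. A second model, reading that sample in another order, may see many wrong tokens. It learns to make each of them separately, and the first model in turn reads each as many.

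In this paper, we determine exactly when this multiplication outruns dilution by real data. Related work is discussed in Appx. C. The contributions are as follows.

- **Exact worst-case dynamics.** We give a global error bound for every graph and every collection of masks, and prove it sharp. It yields a necessary and sufficient threshold with no curvature or Lipschitz constants (Sec. 3).
- **The role of generation order.** On a strongly connected graph, safety at all mixing weights is equivalent to a common order. Opposite orders have closed-form thresholds (Sec. 3).
- **Other architectures.** Weight sharing gives threshold $1/n$ even under a common order. For tree models, the threshold depends on how each tree stretches the edges of the others (Sec. 4).
- **Solvable examples.** Two ordinary binary Markov chains, each nearly perfect alone, fail together on 95% real data (Sec. 5).

## 2 Problem Formulation

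Consider models $\mathcal V=\{1,\dots,K\}$ of sequences $x\in\Sigma^n$, where $\Sigma$ is finite. All have access to the same real distribution $d$. Model $i$ has a *mask* $G_i$, a directed acyclic graph on the positions $[n]$, and generates in a topological order $<_i$ of $G_i$. Writing $P_i(v)$ for the parents of $v$, its distribution is
$$p_i(x)=\prod_{v=1}^n q_{i,v}(x_v\mid x_{P_i(v)}),\qquad q_{i,v}\in Q_{i,v}.$$
A subscript consisting of a set of positions denotes a marginal. Vector inequalities are coordinatewise, and $\rho$ denotes spectral radius.

**Data flow.** As in [5], $\mathbf W=[w_{ij}]$ is row-stochastic, and $w_{ij}$ is the share of model $i$'s synthetic data that comes from model $j$. The mixing weight $\lambda_i\ge0$ corresponds to the synthetic fraction $s_i=\lambda_i/(1+\lambda_i)<1$. Put $\mathbf S=\operatorname{diag}(s_i)$.

**Training loop.** The maximum likelihood update of [5] becomes
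$$m_i^t=(1-s_i)d+s_i\sum_jw_{ij}p_j^t,\qquad q_{i,v}^{t+1}\in\arg\max_{q\in Q_{i,v}}\mathbb E_{m_i^t}\log q. \tag{1}$$
A predictor that is still optimal is kept, and other ties are broken arbitrarily. We consider runs in which these maxima are finite, which is automatic if each class contains a strictly positive predictor. Training on $d$ alone gives the *uncoupled solution* $(p_i^\star)$, with errors $\Delta_i=\mathrm{KL}(d\|p_i^\star)$.

**Objectives.** A *design* consists of $\mathbf W$, $\mathbf S$ and the masks. An *instance* of a design adds $\Sigma$, $d$ and the predictor classes.

**Definition 2.1 (Immunity and outbreaks).** A design is *immune* if for every $\tau>0$ there is $\epsilon>0$ such that every instance with $\max_i\Delta_i\le\epsilon$ satisfies, from every initialization,
$$\limsup_{t\to\infty}\max_i\mathrm{KL}(d\|p_i^t)\le\tau .$$
It *admits an outbreak* if there are $\tau>0$ and an instance with all $\Delta_i=0$ in which initializations arbitrarily close to the uncoupled solution give $\liminf_t\max_i\mathrm{TV}(d,p_i^t)\ge\tau$.

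An outbreak rules out immunity, by Pinsker's inequality. A single model never has an outbreak, because comparing $p^{t+1}$ with $p^t$ in (1) gives
$$\mathrm{KL}(d\|p^{t+1})+\lambda\,\mathrm{KL}(p^t\|p^{t+1})\le \mathrm{KL}(d\|p^t).$$
For networks we ask:

- How large can the error become, given the errors of the uncoupled solution?
- Which designs are immune, and which admit outbreaks?

## 3 Error Propagation & Threshold Analysis

### 3.1 Definitions and Technical Assumptions

**Assumption 3.1 (Convex predictor classes).** Each $Q_{i,v}$ is a compact convex set of conditional distributions.

This covers probability tables indexed by any fixed function of the context, and learned mixtures of fixed experts. The resulting set of joint distributions is generally not convex. Zero probabilities are allowed, so $d$ may obey hard constraints.

**Definition 3.2 (Token errors).** The error of model $i$ at position $v$ is
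$$\ell_{i,v}=\mathbb E_d\log\frac{d(x_v\mid x_{<_iv})}{q_{i,v}(x_v\mid x_{P_i(v)})}\ge0 .$$
The *approximation error* $\delta_{i,v}$ is its minimum over $Q_{i,v}$. By the chain rule, $\sum_v\ell_{i,v}=\mathrm{KL}(d\|p_i)$ and $\sum_v\delta_{i,v}=\Delta_i$.

**Definition 3.3 (Reproduction matrix).** Let $F_i(v)=\{v\}\cup P_i(v)$. Let $A_{ij}(v)$ consist of $F_i(v)$ and all its ancestors in the mask $G_j$ of the *sending* model. Define
$$\mathbf N_{(i,v),(j,u)}=s_iw_{ij}\mathbf 1\{u\in A_{ij}(v)\},$$
$$\Psi(\ell)_{i,v}=-\log\Big(1-s_i+s_i\sum_jw_{ij}\exp\Big(-\sum_{u\in A_{ij}(v)}\ell_{j,u}\Big)\Big).$$
Define $\mathbf N^\circ$ and $\Psi^\circ$ in the same way, with $A_{ii}(v)$ replaced by $\{v\}$. If $\mathbf W$ has no self-loops, then $\mathbf N^\circ=\mathbf N$ and $\Psi^\circ=\Psi$.

These objects describe a branching process that traces a mistake backward in time. With probability $1-s_i$, predictor $(i,v)$ learned from a real sample and has no children. With probability $s_iw_{ij}$, it learned from model $j$, and its children are all the predictors of $j$ that could have affected what it saw. The mean matrix of this process is $\mathbf N$, and $\Psi$ is its generating function in logarithmic coordinates.

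### 3.2 Worst-Case Dynamics of Networked Autoregressive Models

**Theorem 3.4 (Exact worst-case error).** *Fix a design and a vector $\delta\ge0$. Put $\Phi=\delta+\Psi$, and consider instances with approximation errors $\delta$.*

*(a) Every run satisfies $\ell^{t+1}\le\Phi(\ell^t)$.*

*(b) The map $\Phi$ has a greatest fixed point $\ell^\dagger(\delta)$. For every $(i,v)$,*
$$\sup_{\text{instances, initializations}}\ \limsup_{t\to\infty}\ell^t_{i,v}=\ell^\dagger(\delta)_{i,v}.$$

*(c) Suppose $\mathbf W$ has no self-loops. For every finite $\ell^0\ge\delta$ and every $t$, the supremum of $\ell^t_{i,v}$ over instances initialized with errors $\ell^0$ is $\Phi^t(\ell^0)_{i,v}$.*

The proof is in Appx. D.2 and D.3. Part (c) includes $\ell^0=\delta$, where the models start from the uncoupled solution.

**Theorem 3.5 (Threshold).** *A design is immune if and only if $\rho(\mathbf N)\le1$. If $\rho(\mathbf N)<1$, every run with finite initial errors satisfies*
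$$\ell^t\le\mathbf N^t\ell^0+(\mathbf I-\mathbf N)^{-1}\delta .$$
*If $\rho(\mathbf N^\circ)>1$, the design admits an outbreak. In particular, a design without self-loops either is immune or admits an outbreak.*

This theorem and its corollaries are proved in Appx. D.4. Unlike the comparison matrix of [5], $\mathbf N$ can be written down before any data is seen. Outbreaks do not contradict the local theory of [2, 5]. A perfect model of data with hard constraints lies on the boundary of its class, where that theory does not apply.

**Impacts of generation order.** The graph and the masks enter $\mathbf N$ together. On a strongly connected graph, however, whether a threshold exists at all depends only on the masks.

**Corollary 3.6 (Common order).** *If the masks have a common topological order, then $\rho(\mathbf N)=\rho(\mathbf S\mathbf W)<1$, so the design is immune for every graph and all mixing weights. If they have none and $\mathbf W$ is strongly connected, the design admits an outbreak whenever all $s_i$ are sufficiently close to $1$.*

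**Corollary 3.7 (Opposite orders).** *Let $n\ge2$ and $s_i\equiv s$. Suppose each model generates left to right or right to left, attending to all tokens it has already produced.*

*(a) Two opposite models with $w_{12}=w_{21}=1$ are immune if $s\le1/n$ and admit an outbreak otherwise. For perfect models, the worst long-run value of $\mathrm{KL}(d\|p_i^t)$ is $-\log\xi$, where $\xi$ is the least root in $[0,1]$ of $\xi=(1-s+s\xi)^n$.*

*(b) Suppose all models draw from one pool, so that $w_{ij}=\pi_j$, and right-to-left models supply a share $\pi\in(0,1)$ of it. The design is immune if and only if*
$$(1-s\pi)^n+\big(1-s(1-\pi)\big)^n\ge1 .$$

Take $n=1000$. In (a), one percent synthetic data already gives $\xi<5\times10^{-5}$. In the extremal instances, the probability of generating a valid sequence comes arbitrarily close to $\xi$. In (b), a share $\pi=0.001$ lowers the critical fraction to about $0.52\%$, whereas a pool with $\pi=0$ is immune at every $s<1$.

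## 4 Architecture Analysis

We next change the family of instances in Def. 2.1, first enlarging it and then restricting it.

**Weight sharing.** Suppose model $i$ chooses the whole tuple $(q_{i,v})_v$ from a compact convex set, maximizing $\mathbb E_{m_i^t}\log p_i$. One parameter can then affect several positions. Write $L_i^t=\mathrm{KL}(d\|p_i^t)$.

**Theorem 4.1 (Threshold under weight sharing).** *For all masks,*
$$L_i^{t+1}\le\Delta_i-n\log\Big(1-s_i+s_i\sum_jw_{ij}e^{-L_j^t}\Big), \tag{2}$$
*and the design is immune if $n\rho(\mathbf S\mathbf W)\le1$. Conversely, suppose $\mathbf W$ has no self-loops and each mask has a position that is an ancestor of all the others. If $n\rho(\mathbf S\mathbf W)>1$, the design admits an outbreak.*

See Appx. D.5 for the proof. Synthetic fractions of at most $1/n$ are thus safe on every network. Beyond $1/n$, even a common left-to-right order gives no guarantee, because shared parameters can carry errors from late positions back to early ones.

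**Special case: tree models.** The lower bounds so far choose the predictor classes adversarially. The phenomenon also occurs for a textbook family. Let model $i$ consist of *all* distributions that factor along a spanning tree $T_i$ of $[n]$, with unrestricted tables [6]. A path gives an ordinary Markov chain.

For an edge $f$ of $T_i$, let $T_j[f]$ be the set of edges on the path in $T_j$ between the endpoints of $f$. Define
$$\mathbf N^{\rm tree}_{(i,f),(j,g)}=s_iw_{ij}\mathbf 1\{g\in T_j[f]\}.$$
Let $d_\epsilon$ be the law on $\{\pm1\}^n$ obtained by copying one uniform sign to every position and then flipping each position independently with probability $\epsilon<1/2$.

**Theorem 4.2 (Threshold for trees).** *For every $\mathbf W$, with or without self-loops, a design of tree models is immune if and only if $\rho(\mathbf N^{\rm tree})\le1$. Otherwise it admits an outbreak with data $d_0$. In that case there is also $\tau>0$ such that, for all small $\epsilon>0$, the run on $d_\epsilon$ from the uncoupled solution has*
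$$\liminf_t\max_i\mathrm{TV}(d_\epsilon,p_i^t)\ge\tau,$$
*although $\Delta_i\to0$ as $\epsilon\to0$.*

**Corollary 4.3 (Compatible trees).** *For strongly connected $\mathbf W$, tree models are immune at all mixing weights if and only if the trees can be reduced to a point by repeatedly contracting an edge common to all of them.*

Both are proved in Appx. D.6.

## 5 Closed-Form Examples

For tree models on $d_\epsilon$ the dynamics can be solved exactly. Put $r=(1-2\epsilon)^2$, and let $c_{i,f}^t$ be the correlation across edge $f$ under model $i$. From the uncoupled solution, Appx. D.6 gives
$$c^0_{i,f}=r,\qquad c_{i,f}^{t+1}=(1-s_i)r+s_i\sum_jw_{ij}\prod_{g\in T_j[f]}c_{j,g}^t. \tag{3}$$
Below, two Markov chains train on each other with $w_{12}=w_{21}=1$ and $s_i\equiv s$. Either chain, trained on its own output instead, would stay at its uncoupled solution forever.

**Rows against columns.** Let the positions be the pixels of a $32\times32$ image. One chain scans by rows and the other by columns. Every edge of either chain spans at least $32$ edges of the other.

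At $s=0.05$, the largest edge correlation $\bar c^{\,t}$ therefore satisfies $\bar c^{\,t+1}\le0.95+0.05(\bar c^{\,t})^{32}$. This increasing convex map fixes $1$ and sends $0.97$ below $0.97$, since $0.97^{32}<0.38$. Hence for every $\epsilon>0$, eventually $\bar c^{\,t}<0.97$. From then on, each model generates a constant image with probability less than
$$0.985^{1023}<2\times10^{-7}.$$
Under the real data and both initial models, that probability tends to $1$ as $\epsilon\to0$.

**Diversity from identical data.** In the same run, horizontal neighbors eventually have correlation at least $0.95r$ under the row model and less than $0.38$ under the column model. Exchanging data has driven two nearly identical distributions apart.

**A threshold of order $1/n$.** Let $n=4k$ and number the positions from $0$. One chain visits position $v$ at step $v$, and the other visits $(2k+1)v\bmod n$. This permutation is an involution that sends neighbors to positions at distance $2k\pm1$. Hence $\rho(\mathbf N^{\rm tree})\ge s(n/2-1)$. Binary Markov chains thus have outbreaks for $s>2/(n-2)$, about twice the universally safe fraction.

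## 6 Conclusion

Whether accurate autoregressive models stay accurate in a network depends on how they factorize the data. For convex predictor classes, one branching process gives the exact worst case. The share of synthetic data that can be tolerated ranges from any fraction below one, for separate predictors with a common order, down to the reciprocal of the sequence length.

## A Limitations and Future Directions

The results concern exact population training over convex predictor classes. Neural networks are not convex classes, and we report no experiments on them. The thresholds are worst-case over the data, so a particular instance may behave much better.

With self-loops one can have $\rho(\mathbf N^\circ)\le1<\rho(\mathbf N)$. In this range we disprove immunity by exhibiting a bad fixed point, and do not claim that small perturbations reach it.

Immunity is also a qualitative property. For full left-to-right masks, a common $\lambda$ and $\delta_{i,v}=\delta_v$, the long-run bound of Thm. 3.5 sums to $\sum_v(1+\lambda)^{n-v+1}\delta_v$, which can be large. Conditions on the data that improve this factor would be useful.

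## B Broader Impact

The results suggest recording the architecture that produced a synthetic corpus, along with the size of that corpus. They also show that above the threshold a one-time corruption can persist without further intervention, which is relevant to data poisoning.

## C Related Work

**Single-model loops.** Bertrand et al. [2] prove local stability given enough real data. Hardt [3] analyzes language-model retraining with unrestricted next-token tables, and Wang, Niu and Li [4] obtain convergence rates for a general learner with accumulating data. With only one factorization, the effect studied here does not arise. The single-model inequality in Sec. 2 is the usual descent property of a Kullback proximal step [19].

**Multi-model ecosystems.** Our framework is that of [5]. Vu, Reeves and Wenger [7] analyze interacting linear regressions, and [8] gives sufficient conditions for convergence of two curated models.

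The closest necessary and sufficient condition is due to Wu, Zhou and Su [9]. For linear regression and regular M-estimators, they show that unbounded growth of the statistical risk ratio is decided by reachability in the graph. In their setting no model collapses if all have access to real data. Ours is a different failure: every model has such access, there is no sampling noise, and the criterion depends on the weights and architectures.

Epidemic accounts of contamination [10, 11] posit transmission parameters. Here the reproduction matrix, in the sense of [12], is derived from maximum likelihood training and proved sharp.

**Techniques.** The compounding of one mistake along a sequence is familiar from imitation learning [13]. Lemma D.1 is a form of the classical extinction criterion [14], and Lemma D.2 is a standard variational bound [15]. Lemma D.3 adapts the optimality inequality for likelihood projection onto a convex set [16, 17]. Tracing a nonlinear evolution of distributions backward along a tree is an idea from recombination dynamics [18].

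## D Proofs

### D.1 Branching Recursions

Let $\mathcal T$ be a finite set. For each $\alpha\in\mathcal T$, let $Z_\alpha$ be a bounded random vector in $\mathbb N^{\mathcal T}$ with $\Pr(Z_\alpha=0)>0$. For $\ell\ge0$ put
$$\Psi(\ell)_\alpha=-\log\mathbb E e^{-\langle Z_\alpha,\ell\rangle},$$
and let $\mathbf N$ have rows $\mathbb EZ_\alpha$. The maps of Def. 3.3 have this form.

**Lemma D.1.**

*(i) For $\delta\ge0$, the map $\delta+\Psi$ has a greatest fixed point $\ell^\dagger(\delta)$. Any nonnegative sequence with $\ell^{t+1}\le\delta+\Psi(\ell^t)$ has $\limsup\ell^t\le\ell^\dagger(\delta)$. Moreover $\ell^\dagger(\delta)\to\ell^\dagger(0)$ as $\delta\to0$.*

*(ii) $\ell^\dagger(0)=0$ if and only if $\rho(\mathbf N)\le1$.*

*(iii) If $\ell^{t+1}\ge\Psi(\ell^t)$ and all entries of $\ell^0$ are positive, then $\liminf\ell^t\ge\ell^\dagger(0)$.*

*Proof.* The map $\Psi$ is continuous, nondecreasing and bounded. For $\gamma\in(0,1)$, Jensen's inequality gives
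$$\Psi(\ell)\le\mathbf N\ell,\qquad\Psi(\gamma\ell)\ge\gamma\Psi(\ell). \tag{4}$$
Both inequalities are strict in each coordinate where $\Psi(\ell)_\alpha>0$, since $\langle Z_\alpha,\ell\rangle$ is then nonconstant.

(i) The set $\mathcal C=\{\ell\ge0:\ell\le\delta+\Psi(\ell)\}$ is bounded and contains $0$. Let $\ell^\dagger$ be its coordinatewise supremum. Monotonicity gives $\ell^\dagger\in\mathcal C$ and then $\delta+\Psi(\ell^\dagger)\in\mathcal C$, so $\ell^\dagger$ is the greatest fixed point. The limit superior of a sequence as in the statement lies in $\mathcal C$. Finally, $\ell^\dagger(\delta)\ge\ell^\dagger(0)$, and every limit point as $\delta\to0$ satisfies $\ell\le\Psi(\ell)$, hence $\ell\le\ell^\dagger(0)$.

(ii) If $\ell=\Psi(\ell)\ne0$, strictness in (4) gives $\mathbf N\ell\ge\kappa\ell$ for some $\kappa>1$, so $\rho(\mathbf N)>1$. Conversely, if $\rho(\mathbf N)>1$, take a Perron eigenvector $z\ge0$. Since $\Psi\ge0$ and $\Psi(bz)=b\rho(\mathbf N)z+O(b^2)$, we have $bz\le\Psi(bz)$ for small $b>0$. Thus $\ell^\dagger(0)\ge bz\neq0$.

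(iii) Write $z=\ell^\dagger(0)$ and choose $\gamma\in(0,1)$ with $\ell^0\ge\gamma z$. By (4), the iterates $\Psi^t(\gamma z)$ increase to a fixed point $y\ge\gamma z$. Let $\gamma'\le1$ be maximal with $y\ge\gamma'z$. If $\gamma'<1$, then $y\ge\Psi(\gamma'z)>\gamma'z$ on the support of $z$, contradicting maximality. So $y\ge z$, and the claim follows from $\ell^t\ge\Psi^t(\gamma z)$. ∎

### D.2 Proof of the Upper Bounds in Theorem 3.4

**Lemma D.2 (Mixtures).** *For probability weights $a_k$,*
$$\mathrm{KL}\Big(d\,\Big\|\sum_ka_kp_k\Big)\le-\log\sum_ka_ke^{-\mathrm{KL}(d\|p_k)}.$$

*Proof.* Let $C$ be the sum on the right, which we may assume positive, and put $b_k=a_ke^{-\mathrm{KL}(d\|p_k)}/C$. On the support of $d$,
$$\log\sum_ka_kp_k\ge\sum_{k:\,b_k>0}b_k\log(a_kp_k/b_k).$$
Subtract from $\log d$ and take expectations under $d$. ∎

**Lemma D.3 (One training step).** *Fix a model $i$, a set $B\subseteq[n]$ and a distribution $m\ge(1-s_i)d$. Suppose $(q_v)_{v\in B}$ maximizes $\sum_{v\in B}\mathbb E_m\log q_v$ over a convex set, with finite value. Then every $(q_v^\star)$ in that set satisfies*
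$$\sum_{v\in B}\mathbb E_d\log\frac{q_v^\star}{q_v}\le\sum_{v\in B}\mathrm{KL}(d_{F_i(v)}\|m_{F_i(v)}).$$

*Proof.* Each $q_v$ is positive on the support of $m$. Put $R_v=q_v^\star/q_v$ there. The derivative of the objective toward $q^\star$ is nonpositive, so $\sum_v(\mathbb E_mR_v-1)\le0$. The ratio $R_v$ depends only on the positions in $F=F_i(v)$. By Jensen's inequality,
$$\mathbb E_d\log R_v-\mathrm{KL}(d_F\|m_F)=\mathbb E_d\log\frac{R_vm_F}{d_F}\le\log\mathbb E_mR_v\le\mathbb E_mR_v-1 .$$
Sum over $v$. ∎

*Proof of Thm. 3.4(a).* Fix $(i,v)$, and write $F=F_i(v)$ and $A=A_{ij}(v)$. The set $A$ is closed under taking parents in $G_j$, so the marginal of $p_j^t$ on $A$ is $\prod_{u\in A}q_{j,u}^t$. Data processing and the chain rule give
$$\mathrm{KL}(d_F\|p^t_{j,F})\le\mathrm{KL}(d_A\|p^t_{j,A})=\sum_{u\in A}\mathbb E_d\log\frac{d(x_u\mid x_{\{u'\in A:\,u'<_ju\}})}{q^t_{j,u}}\le\sum_{u\in A}\ell^t_{j,u}.$$
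The last step holds because conditioning on more positions reduces entropy.

Lemma D.3 with $B=\{v\}$ gives $\ell^{t+1}_{i,v}-\delta_{i,v}\le\mathrm{KL}(d_F\|m^t_{i,F})$. By Lemma D.2 and the display, this is at most $\Psi(\ell^t)_{i,v}$. The argument allows infinite entries in $\ell^0$ and shows that $\ell^1$ is finite. ∎

The upper bounds in (b) and (c) now follow from Lemma D.1(i) and monotonicity.

### D.3 Proof of the Lower Bounds in Theorem 3.4

In this subsection $d$ is the point mass at $0^n$. A context is *clean* if it is empty or all zero, and *dirty* otherwise. Thus $\ell_{i,v}=-\log q_{i,v}(0\mid\text{clean})$. Let $\Psi_\eta$ and $\Psi^\circ_\eta$ be the maps of Def. 3.3 with each $s_i$ replaced by $(1-\eta)s_i$.

**Models that learn only their confidence.** Take an integer $M>\max(K,2n)$, and set $\eta=2n/M$ and $\Sigma=\{0,\dots,M+1\}$. For each $(i,v)$, fix the following rule $g$.

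- In a clean context, $g$ emits $0$ with probability $e^{-\delta_{i,v}}$, and the symbol $i$ otherwise.
- In a dirty context, $g$ emits $i$.

In each context, let $h$ be uniform on the symbols outside the support of $g$. There are at least $M$ of them. Set
$$Q_{i,v}=\{\theta g+(1-\theta)h:\ 0\le\theta\le1\}.$$
Then $\ell_{i,v}=\delta_{i,v}-\log\theta_{i,v}$. So the approximation errors are $\delta$, and every $\ell^0\ge\delta$ is attainable.

Say that $x$ *fails* $(i,v)$ if $g(x_v\mid x_{P_i(v)})=0$. Real data never fails. If $\mu$ is the failure probability under $m_i^t$, the objective is $(1-\mu)\log\theta+\mu\log(1-\theta)$ plus a finite constant. Hence $\theta_{i,v}^{t+1}=1-\mu$.

**Lemma D.4 (Transmission).** *For $j\ne i$, a sample from model $j$ fails $(i,v)$ with probability at least*
$$(1-\eta)\Big(1-\exp\Big(-\sum_{u\in A_{ij}(v)}\ell_{j,u}\Big)\Big).$$

*Proof.* Generate the positions of $A=A_{ij}(v)$ in the order $<_j$. The second factor is the probability that some token in $A$ is nonzero. Condition on the first such position being $u$.

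Call a step *exceptional* if it emits $i$, or emits $0$ in a dirty context. The rule $g$ of model $j$ does neither, and $h$ is uniform on at least $M$ symbols. Step $u$ is therefore exceptional with conditional probability at most $1/M$, and each later step with conditional probability at most $2/M$. With probability at least $1-\eta$, no step is exceptional.

In that event, $u$ and all its descendants in $A$ are nonzero. One of them lies in $F_i(v)$, by the definition of $A$. Also $x_v\neq i$. If the context $x_{P_i(v)}$ is dirty, the sample fails because $x_v\ne i$. If it is clean, the sample fails because $x_v\notin\{0,i\}$. ∎

*Proof of Thm. 3.4(c).* Without self-loops, Lemma D.4 gives $\ell^{t+1}\ge\delta+\Psi_\eta(\ell^t)$. Iterate this inequality and let $M\to\infty$. ∎

*Proof of Thm. 3.4(b).* We construct fixed points, allowing self-loops. Write $\ell^\dagger=\ell^\dagger(\delta)$, fix $\gamma\in(0,1)$, and put $\ell=\delta+\gamma\Psi(\ell^\dagger)$. Then $\gamma\ell^\dagger\le\ell\le\ell^\dagger$. By (4), $\Psi(\ell)>\ell-\delta$ in every coordinate where $\ell-\delta>0$. So for small $\eta>0$,
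$$\ell\le\delta+\Psi_\eta(\ell). \tag{5}$$

Let $\Sigma=\{0,1,2\}$. For each $(i,v)$ put $a=e^{-\delta_{i,v}}$ and $c=e^{-\ell_{i,v}}\le a$. Let $Q_{i,v}$ be the segment between these two predictors:

| | clean context | dirty context |
|---|---|---|
| $q^\star$ | $0$ with probability $a$, otherwise $2$ | always $2$ |
| $\bar q$ | $0$ with probability $c$, otherwise $1$ | $1$ with probability $1-\eta/n$, otherwise $0$ |

The approximation errors are $\delta$. Start every predictor at $\bar q$, so that the errors are $\ell$ and each $m_i$ is supported on $\{0,1\}^n$.

Write $F=F_i(v)$. Under any model $j$, including $j=i$, a first nonzero token in $A_{ij}(v)$ propagates to $F$ with probability at least $1-\eta$. Together with (5), this gives
$$m_i(x_F=0)\le e^{-\Psi_\eta(\ell)_{i,v}}\le c/a .$$

Next, $\bar q$ is positive on the support of $m_i$. This is clear if $c<1$. If $c=1$, then $\Psi(\ell)_{i,v}\le\Psi(\ell^\dagger)_{i,v}=0$, so $m_i(x_F=0)=1$.

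Since the symbol $2$ never occurs,
$$\mathbb E_{m_i}[q^\star/\bar q]=(a/c)\,m_i(x_F=0)\le1 .$$
The concave objective thus has nonpositive derivative from $\bar q$ toward $q^\star$. So $\bar q$ is optimal and is kept, and the errors equal $\ell$ forever. Let $\gamma\to1$. ∎

### D.4 Proofs of Theorem 3.5 and Corollaries 3.6 and 3.7

*Proof of Thm. 3.5.* By Thm. 3.4(b) and Lemma D.1(i), immunity is equivalent to $\ell^\dagger(0)=0$. By Lemma D.1(ii), this is equivalent to $\rho(\mathbf N)\le1$. The linear bound follows by iterating $\ell^{t+1}\le\delta+\mathbf N\ell^t$.

Suppose $\rho(\mathbf N^\circ)>1$. Use the confidence models with $\delta=0$ and with $M$ so large that $(1-\eta)\rho(\mathbf N^\circ)>1$. A sample from model $i$ itself fails $(i,v)$ with probability exactly $1-\theta_{i,v}=1-e^{-\ell_{i,v}}$. Combined with Lemma D.4, this gives $\ell^{t+1}\ge\Psi_\eta^\circ(\ell^t)$.

By Lemma D.1(ii) and (iii), there is a nonzero $z\ge0$ such that $\liminf\ell^t\ge z$ for every strictly positive $\ell^0$, however small. Since $\mathrm{TV}(d,p_i)=1-\exp(-\sum_v\ell_{i,v})$, this is an outbreak. ∎

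*Proof of Cor. 3.6.* Under a common order, $A_{ij}(v)$ contains $v$ and no later position. Grouped by position, $\mathbf N$ is block triangular with every diagonal block equal to $\mathbf S\mathbf W$. The spectral radius of this block is at most $\max_is_i<1$.

If there is no common order, then $K\ge2$ and the union of the masks contains a directed cycle. Call its vertex set $C$. Set all $s_i=1$ in $\mathbf N^\circ$, and take the principal submatrix on $\mathcal V\times C$. It contains a copy of $\mathbf W$ on each layer $\mathcal V\times\{v\}$.

Each edge $u\to v$ of the cycle belongs to some $G_i$, and strong connectivity provides $j\ne i$ with $w_{ij}>0$. The entry $((i,v),(j,u))$ is then positive. The submatrix is therefore irreducible, with all row sums at least $1$ and some row sum larger. Its spectral radius exceeds $1$, and by continuity $\rho(\mathbf N^\circ)>1$ for all $s_i$ near $1$. ∎

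*Proof of Cor. 3.7.* If $i$ and $j$ have opposite directions, then $A_{ij}(v)=[n]$, because $F_i(v)$ contains the last position generated by $j$. If they have the same direction, then $A_{ij}(v)=F_i(v)$.

(a) Every row of $\mathbf N$ sums to $ns$, so $\rho(\mathbf N)=ns$. The greatest fixed point of $\Psi$ is symmetric between the two models. Its total error $L$ is the greatest solution of $L=-n\log(1-s+se^{-L})$. Put $\xi=e^{-L}$.

(b) Put $\alpha=1-s(1-\pi)$ and $\beta=1-s\pi$. As $s$ runs over $[0,1]$, the sum $\alpha^n+\beta^n$ decreases strictly from $2$ to a value below $1$. Let $s_c$ be the point where it equals $1$.

At $s=s_c$, define a vector $z$ by giving the $k$-th generated position the value $\alpha^{n-k}$ in left-to-right models and $\beta^{n-k}$ in the others. For a left-to-right model, the corresponding entry of $\mathbf Nz$ is
$$(1-\alpha)\sum_{l\le k}\alpha^{n-l}+(1-\beta)\sum_{l\le n}\beta^{n-l}=\alpha^{n-k}-\alpha^n+1-\beta^n=\alpha^{n-k}.$$
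The other direction is symmetric. So $z$ is a positive eigenvector with eigenvalue $1$. Since $\mathbf N$ is linear in $s$, we get $\rho(\mathbf N)=s/s_c$. ∎

### D.5 Proof of Theorem 4.1

Lemma D.3 with $B=[n]$, followed by data processing, gives $L_i^{t+1}-\Delta_i\le n\,\mathrm{KL}(d\|m_i^t)$. Lemma D.2 then gives (2).

The logarithmic term in (2) has the form of Appx. D.1. Indeed, let $Z_i$ count the children from $n$ independent trials, each yielding a child of type $j$ with probability $s_iw_{ij}$. The mean matrix is $n\mathbf S\mathbf W$, so Lemma D.1 gives immunity when $n\rho(\mathbf S\mathbf W)\le1$.

For the converse, call the position that is an ancestor of all others the root. Take the confidence models with $\delta=0$ and tie their parameters:
$$\theta_{i,v}=1-\kappa_vy_i,\qquad y_i\in[0,1],$$
where $\kappa_v=1$ at the root of $G_i$ and $\kappa_v=\eta$ elsewhere. This class is a segment, $y_i=0$ represents $d$, and $\mathrm{TV}(d,p_i)\ge y_i$.

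Let $\mu_v$ be the probability that a sample from $m_i^t$ fails $(i,v)$. The root of $G_j$ lies in every $A_{ij}(v)$, so Lemma D.4 gives $\mu_v\ge(1-\eta)(\mathbf S\mathbf Wy^t)_i$. Up to a constant, the objective is
$$\sum_v\big[\mu_v\log y+(1-\mu_v)\log(1-\kappa_vy)\big].$$
If $\sum_v\mu_v>0$, its maximizer $y$ either equals $1$ or satisfies
$$\frac{\sum_v\mu_v}{y}=\sum_v\frac{(1-\mu_v)\kappa_v}{1-\kappa_vy}\le\frac{1+n\eta}{1-y}.$$
In all cases,
$$y_i^{t+1}\ge\frac{u_i}{1+u_i},\qquad u=\frac{n(1-\eta)}{1+n\eta}\,\mathbf S\mathbf Wy^t .$$

Choose $M$ so large that $R=n(1-\eta)\rho(\mathbf S\mathbf W)/(1+n\eta)>1$. Let $z\ge0$ be a Perron eigenvector of $\mathbf S\mathbf W$ with largest entry $1$. Then $y^t\ge bz$ implies $y^{t+1}\ge\frac{Rb}{1+Rb}z$. From any $b>0$, the iterates of $b\mapsto Rb/(1+Rb)$ converge to $1-1/R>0$. This is an outbreak. ∎

### D.6 Proofs of Theorem 4.2 and Corollary 4.3

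Let $\Psi^{\rm tree}$ be the map of Def. 3.3 with edges in place of positions and $T_j[f]$ in place of $A_{ij}(v)$. Maximum likelihood copies the root marginal and the edge conditionals of the training distribution. By induction from the root, it therefore matches every edge marginal.

*Proof of Thm. 4.2, sufficiency.* Put $k_{j,g}^t=\mathrm{KL}(d_g\|p^t_{j,g})$, which is finite for $t\ge1$. For a subtree $U$ of $T_j$ with at least one edge, any model $p$ on $T_j$ has marginal
$$p_U=\prod_{g\in U}p_g\Big/\prod_{u}p_u^{\deg_U(u)-1},$$
where $u$ ranges over the vertices of $U$. Apply this to $p_j^t$ and to $p_j^\star$, whose edge marginals are those of $d$:
$$\begin{aligned}
\mathrm{KL}(d_U\|p^t_{j,U})&=\mathrm{KL}(d_U\|p^\star_{j,U})+\sum_{g\in U}k^t_{j,g}-\sum_u(\deg_U(u)-1)\,\mathrm{KL}(d_u\|p^t_{j,u})\\
&\le\Delta_j+\sum_{g\in U}k^t_{j,g}.
\end{aligned}\tag{6}$$
Take $U=T_j[f]$. Data processing and Lemma D.2 give
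$$k_{i,f}^{t+1}=\mathrm{KL}(d_f\|m_{i,f}^t)\le\max_j\Delta_j+\Psi^{\rm tree}(k^t)_{i,f}.$$
If $\rho(\mathbf N^{\rm tree})\le1$, Lemma D.1 shows that $\limsup_tk^t\to0$ as $\max_j\Delta_j\to0$, uniformly over instances. Taking $U=T_j$ in (6) proves immunity.

*Necessity.* Under $d_\epsilon$, every position is a uniform sign and every pair has correlation $r=(1-2\epsilon)^2$. Consider tree models with uniform one-position marginals, a property preserved by training. In such a model the products $x_ux_v$ over the edges $\{u,v\}$ are independent, with means $c_{j,g}$. The correlation of any two positions is then the product of the edge correlations along their path. Matching edge marginals gives the recursion in (3).

Since $r\le1$, the vector $z^t=-\log c^t$ satisfies $z^{t+1}\ge\Psi^{\rm tree}(z^t)$. Suppose $\rho(\mathbf N^{\rm tree})>1$. By Lemma D.1, there are $(i,f)$ and $c_*<1$, independent of $\epsilon$, such that $\limsup_tc_{i,f}^t\le c_*$ whenever all initial correlations lie in $(0,1)$. Comparing the probabilities that the endpoints of $f$ disagree gives
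$$\liminf_t\mathrm{TV}(d_\epsilon,p_i^t)\ge(r-c_*)/2 .$$

For $\epsilon=0$, every tree represents $d_0$ exactly, and the initial correlations may be arbitrarily close to $1$. This is an outbreak. For $\epsilon>0$, the uncoupled solution has all correlations equal to $r\in(0,1)$, so the same bound applies. Finally, matching edge marginals gives $\Delta_i=H(p_i^\star)-H(d_\epsilon)$, where $H$ is entropy. Both terms tend to $\log2$ as $\epsilon\to0$. ∎

*Proof of Cor. 4.3.* Let $\widehat{\mathbf N}$ be $\mathbf N^{\rm tree}$ with all $s_i=1$. Immunity at all mixing weights is equivalent to $\rho(\widehat{\mathbf N})\le1$.

If $f$ is an edge of every tree, then $\widehat{\mathbf N}$ is block triangular. One diagonal block is $\mathbf W$, on the indices $(i,f)$. The other is the corresponding matrix for the trees with $f$ contracted. Contraction therefore does not change whether $\rho(\widehat{\mathbf N})\le1$.

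By induction on $n$, it remains to show that $\rho(\widehat{\mathbf N})\le1$ forces a common edge when $n\ge2$. Take a closed communicating class of $\widehat{\mathbf N}$. Its row sums are $\sum_jw_{ij}|T_j[f]|\ge1$, so by irreducibility they all equal $1$. Thus, if $(i,f)$ is in the class and $w_{ij}>0$, then $f$ is an edge of $T_j$ and $(j,f)$ is in the class. By strong connectivity, $f$ belongs to every tree. ∎
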